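# Iterated Huber-skip Estimators with Vanishing Cut-offs: Tightness and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing tightness theorems for the iterated 1-step Huber-skip M-estimator keep the cut-off $c$ away from zero. This paper lets it vanish. The setting is a time series regression without outliers, in which the regressors have slightly more than five moments. The error density is symmetric and Lipschitz, has a curved peak, and satisfies a polynomial tail bound and the usual contraction condition. For Robustified Least Squares and Impulse Indicator Saturation, we prove weighted tightness over all iterations and all cut-offs $c\ge c_n$ whenever $nc_n^5\to\infty$. This condition is necessary and sufficient for uniform consistency of the scale estimator. When $c\to0$ and $nc^2\to\infty$, the retention band after $m$ steps is consistent relative to its width if and only if $\min(m,c^{-2})=\mathrm o(\sqrt{nc})$. Normal limits show that the rates are exact.

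**Keywords:** Iterated 1-step Huber-skip M-estimator, Robustified Least Squares, Impulse Indicator Saturation, tightness, vanishing cut-off, gauge, weighted and marked empirical processes.

## 1 Introduction

A common treatment of outliers repeats one step. Observations whose absolute residual exceeds $c$ times the current scale estimate are discarded, and the coefficients and the scale are re-estimated from the rest. This is the iterated 1-step Huber-skip M-estimator. A full sample least squares start gives Robustified Least Squares. A split sample start gives Impulse Indicator Saturation; see Hendry (1999) and Hendry, Johansen and Santos (2008).

Johansen and Nielsen (2009, 2013) derived the 1-step expansion, tightness and a fixed point for a given cut-off. Johansen and Nielsen (2016) analysed the gauge, the frequency of falsely detected outliers. Jiao (2015, Theorems 3.1, 3.2) made tightness uniform in the cut-off:

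$$\sup_{m}\ \sup_{c\ge c_0}\ \{|N^{-1}(\widehat\beta_c^{(m)}-\beta)|+n^{1/2}|\widehat\sigma_c^{(m)}-\sigma|\}=\mathrm O_p(1)\tag{1.1}$$

for each fixed $c_0>0$, where $N$ normalises the regressors. Jiao and Nielsen (2017) developed this result and the corresponding fixed point theory. Berenguer-Rico, Johansen and Nielsen (2019) refined the underlying empirical process results, and Jiao (2026) extended the uniform theory to instrumental variables.

To our knowledge, every such result for the iteration needs a fixed $c_0$. The obstacle is that both contraction coefficients tend to one as $c\to0$. The remainder from each step is then accumulated about $c^{-2}$ times, so an $\mathrm o_p(1)$ remainder is of no use.

The purpose of this paper is to remove $c_0$ and to find the point at which the algorithms fail. Under Assumption 3.1 below, we obtain three results.

First, (1.1) extends to $c\ge c_n$ whenever $nc_n^5\to\infty$. For $c\le1$ the two errors must be weighted by $c^{3/2}$ and $c^{5/2}$, apart from an iterated logarithm. The scale estimator is uniformly consistent only under this condition, and the unweighted statement holds only when $c_n$ stays away from zero.

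Second, we follow the algorithm through its iterations. For $c\to0$ and $nc^2\to\infty$, the relative error of the retention band is governed by $\min(m,c^{-2})/\sqrt{nc}$. The band is consistent if this quantity vanishes, and otherwise it is not.

Third, the proofs give more for ordinary cut-offs. Any $q>5$ moments of the regressors suffice, where Jiao (2015) used at least nine. The starting value need only be consistent, where Jiao and Nielsen (2017) required an error of order $n^{-1/4-\eta}$ with $\eta>0$.

There is a related literature in which the window is set by the user and is not re-estimated. The coefficient step then belongs to quadratic mode regression (Lee, 1993). The rate $(nc^3)^{1/2}$, and sufficient conditions of the type $nc^5\to\infty$, are familiar for kernel mode estimators; see Parzen (1962), Eddy (1980), Kemp and Santos Silva (2012) and Yao and Li (2014). Our contribution concerns the joint iteration of coefficients and scale, uniformity in the step and the cut-off, and necessity.

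The model and algorithms are described in §2. The main results are in §3, their consequences for the gauge in §4, and the empirical process results in §5. §6 concludes. All proofs are in the appendix §A–D.

## 2 Model and outlier detection algorithms

We first fix notation. We then define the algorithms and record an ascent property.

### 2.1 Model

The data satisfy
$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,$$
with $\dim(x)$ fixed. For a filtration $\mathcal F_i$, the regressor $x_i$ is $\mathcal F_{i-1}$-measurable. The scaled error $u_i=\varepsilon_i/\sigma$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$, with known density $f$ and distribution function $F$. Given a non-random invertible matrix $N$, put
$$z_i=n^{1/2}N'x_i,\qquad \Sigma_n=n^{-1}\sum_{i=1}^n z_iz_i'.$$
For stationary regressors $N=n^{-1/2}I$, and for random walks $N=n^{-1}I$. For $c>0$ let $\bar c=\min(c,1)$ and
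$$\psi_c=\int_{-c}^cf(u)\,du,\qquad\tau_c=\int_{-c}^cu^2f(u)\,du,\qquad\varsigma_c^2=\frac{\tau_c}{\psi_c}.$$
The two contraction coefficients are
$$\rho_{\beta,c}=\frac{2cf(c)}{\psi_c},\qquad\rho_{\sigma,c}=\frac{c(c^2-\varsigma_c^2)f(c)}{\tau_c}.$$

### 2.2 The algorithms

**Algorithm 2.1. Iterated 1-step Huber-skip M-estimator.** *Given $c>0$, $\widehat\beta_c^{(0)}$ and $\widehat\sigma_c^{(0)}>0$, repeat the following for $m=0,1,\dots$*

1. *Put $v_{i,c}^{(m)}=1(|y_i-x_i'\widehat\beta_c^{(m)}|\le c\widehat\sigma_c^{(m)})$.*
2. *Let $\widehat\beta_c^{(m+1)}$ be the least squares estimator from the observations with $v_{i,c}^{(m)}=1$.*
3. *Put $(\widehat\sigma_c^{(m+1)})^2=\varsigma_c^{-2}\sum_iv_{i,c}^{(m)}(y_i-x_i'\widehat\beta_c^{(m+1)})^2/\sum_iv_{i,c}^{(m)}$.*

*If the selected moment matrix is singular or the new scale is zero, keep the current estimates.*

Robustified Least Squares (RLS) is Algorithm 2.1 started at the full sample least squares estimators.

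**Algorithm 2.2. Impulse Indicator Saturation (IIS).** *Split the indices into non-random sets $\mathcal I_1,\mathcal I_2$. Select observations from each set as in step 1, using the least squares estimators from the other set. Apply steps 2 and 3 to the pooled selection to obtain $\widehat\beta_c^{(0)},\widehat\sigma_c^{(0)}$. Continue with Algorithm 2.1.*

A candidate value $(\widetilde\beta,\widetilde\sigma)$ will be described by
$$b=\frac{N^{-1}(\widetilde\beta-\beta)}{\sigma n^{1/2}},\qquad s=\frac{\widetilde\sigma}\sigma,\qquad\theta=\begin{pmatrix}\theta_\beta\\ \theta_\sigma\end{pmatrix}=\begin{pmatrix}b/\bar c\\ s-1\end{pmatrix}.$$
It retains observation $i$ when $|u_i-z_i'b|\le sc$. For $c\le1$, therefore, $\theta$ is the error in the centre and width of the retention band, relative to the correct width. The $m$-th iterate is denoted by $\theta_c^{(m)}$.

With $\chi_c=2\varsigma_c^2/(c^2-\varsigma_c^2)$, define
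$$Q_c(\theta)=\frac{s^{-\chi_c}}{nc^3}\sum_{i=1}^n\max\Big\{c^2-\frac{(u_i-z_i'b)^2}{s^2},\,0\Big\}.$$

**Lemma 2.1.** *Suppose $0<\varsigma_c^2<c^2$. For every sample, $Q_c(\theta_c^{(m)})$ is non-decreasing in $m$, and $\theta_c^{(m)}$ is constant from some step onwards.*

The terminal value is indexed by $m=\infty$. The lemma adapts the fixed window ascent argument of Huang, Fu and Sidiropoulos (2018) and Yamasaki and Tanaka (2019) to a re-estimated scale.

## 3 New results on iterated 1-step M-estimators

The assumptions come first. They are followed by the tightness theorem, an expansion valid at every iteration, and a converse.

### 3.1 Assumptions

**Assumption 3.1.** *For some $q>5$,*

*(i) $f$ is symmetric and continuous with unit variance, $f(0)>0$, and $\sup_u(1+|u|)^qf(u)<\infty$;*

*(ii) $\rho_{\beta,c}<1$ and $\rho_{\sigma,c}<1$ for each $c>0$;*

*(iii) $f$ is Lipschitz, is twice continuously differentiable near zero, and $\kappa=-f''(0)/f(0)>0$;*

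*(iv) $\Sigma_n^{-1}=\mathrm O_p(1)$ and $n^{-1}\sum_i|z_i|^q=\mathrm O_p(1)$.*

*For IIS suppose also, for $j=1,2$, that $\liminf|\mathcal I_j|/n>0$ and $(n^{-1}\sum_{i\in\mathcal I_j}z_iz_i')^{-1}=\mathrm O_p(1)$.*

Conditions (i), (ii) and (iv) follow from those of Jiao (2015, Theorem 3.1). Condition (iii) is additional, and it is not used when the cut-offs are bounded away from zero. The normal and logistic densities satisfy (i)–(iii), as does the standardised $t$ density with more than four degrees of freedom. Condition (iv) allows stationary regressors, polynomial trends and random walks.

Throughout, $c_n>0$ and $1\le m_n\le\infty$ are non-random sequences. For $c\ge c_n$ define
$$\ell_n(c)=[\log\{e+\log(\bar c/\bar c_n)\}]^{1/2},\qquad\nu_n(c)=\frac{\ell_n(c)}{(n\bar c)^{1/2}},\qquad w_n(m,c)=\frac{\min(m,\bar c^{-2})}{(n\bar c)^{1/2}}.$$
The factor $\ell_n$ equals one at $c=c_n$. It is bounded if $c_n$ is fixed, and it is $\mathrm O\{(\log\log n)^{1/2}\}$ if $nc_n\ge1$.

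### 3.2 A sharp tightness result

**Theorem 3.1.** *Consider RLS or IIS under Assumption 3.1.*

*(a) If $nc_n^5\to\infty$, then*
$$\sup_{0\le m\le\infty}\ \sup_{c\ge c_n}\ \frac{\bar c^{3/2}|N^{-1}(\widehat\beta_c^{(m)}-\beta)|+\bar c^{5/2}n^{1/2}|\widehat\sigma_c^{(m)}-\sigma|}{\ell_n(c)}=\mathrm O_p(1).$$

*(b) $\sup_m\sup_{c\ge c_n}|\widehat\sigma_c^{(m)}-\sigma|=\mathrm o_p(1)$ if and only if $nc_n^5\to\infty$.*

*(c) Statement (1.1) holds with $c_n$ in place of $c_0$ if and only if $\liminf c_n>0$.*

Taking $c_n=c_0$ in part (a) recovers (1.1).

### 3.3 The path of the iteration

Let $\Gamma_c=\mathrm{diag}(\rho_{\beta,c}I,\rho_{\sigma,c})$ and $K_c=(K_{\beta,c}',K_{\sigma,c})'$, where
$$K_{\beta,c}=\frac{\Sigma_n^{-1}}{n\bar c\psi_c}\sum_{i=1}^nz_iu_i1(|u_i|\le c),\qquad K_{\sigma,c}=\frac1{2n\tau_c}\sum_{i=1}^n(u_i^2-\varsigma_c^2)1(|u_i|\le c).$$
Lemma B.1 gives a constant $\lambda_0>0$ such that both contraction coefficients lie in $[0,1-2\lambda_0\bar c^2]$. Put $\pi_c=1-\lambda_0\bar c^2$. At $m=\infty$, the expressions $\Gamma_c^m$, $\pi_c^m$ and $m\pi_c^{m-1}$ are read as zero.

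**Theorem 3.2.** *Consider Algorithm 2.1 under Assumption 3.1. Suppose $w_n(m_n,c_n)\to0$ and $\sup_{c\ge c_n}|\theta_c^{(0)}|=\mathrm o_p(1)$. There exist $B_n=\mathrm O_p(1)$ and $\omega_n=\mathrm o_p(1)$ such that, with probability tending to one, for all $c\ge c_n$ and $0\le m\le m_n$,*
$$|\theta_c^{(m)}|\le\pi_c^m|\theta_c^{(0)}|+B_n\ell_n(c)w_n(m,c),\tag{3.1}$$
$$\Big|\theta_c^{(m)}-\Gamma_c^m\theta_c^{(0)}-\sum_{j<m}\Gamma_c^jK_c\Big|\le\omega_n\{\bar c^2m\pi_c^{m-1}|\theta_c^{(0)}|+\ell_n(c)w_n(m,c)\}.\tag{3.2}$$
*RLS and IIS satisfy the condition on the start whenever $nc_n^2\to\infty$.*

The next result shows that the rates are exact.

**Theorem 3.3.** *Consider RLS under Assumption 3.1. Let $c=c_n\to0$ and $m=m_n$, with $nc^2\to\infty$ and $w_n(m,c)\to0$. The sums $R_\beta=\sum_{j<m}\rho_{\beta,c}^j$ and $R_\sigma=\sum_{j<m}\rho_{\sigma,c}^j$ are of exact order $\min(m,c^{-2})$, and*
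$$\frac{(nc)^{1/2}}{R_\sigma}\Big(\frac{\widehat\sigma_c^{(m)}}\sigma-1\Big)\xrightarrow{D}\mathsf N\Big(0,\frac1{10f(0)}\Big).$$
*If $\Sigma_n$ converges in probability to a non-random $\Sigma$, then also*
$$\frac{N^{-1}\{\widehat\beta_c^{(m)}-\beta-\rho_{\beta,c}^m(\widehat\beta_c^{(0)}-\beta)\}}{\sigma c^{1/2}R_\beta}\xrightarrow{D}\mathsf N\Big(0,\frac{\Sigma^{-1}}{6f(0)}\Big).$$
*For $m=\infty$, where the condition is $nc^5\to\infty$, these limits hold for IIS as well and become*
$$(nc^5)^{1/2}\Big(\frac{\widehat\sigma_c^{(\infty)}}\sigma-1\Big)\xrightarrow{D}\mathsf N\Big(0,\frac{45}{8\kappa^2f(0)}\Big),\qquad\frac{c^{3/2}}\sigma N^{-1}(\widehat\beta_c^{(\infty)}-\beta)\xrightarrow{D}\mathsf N\Big(0,\frac{3\Sigma^{-1}}{2\kappa^2f(0)}\Big).$$

Thus the coefficient estimator keeps its usual rate for about $c^{-1/2}$ steps, and the errors stop growing after about $c^{-2}$ steps. At the terminal value, the scale converges more slowly than the coefficients by a factor $c$.

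### 3.4 Failure beyond the threshold

**Theorem 3.4.** *Consider Algorithm 2.1 under Assumption 3.1. Let $c=c_n\to0$, $nc\to\infty$ and $\theta_c^{(0)}=\mathrm o_p(1)$. If $\liminf w_n(m_n,c)>0$, then for every sequence $\delta_n\to0$,*
$$\mathrm P\Big(\inf_{m_n\le m\le\infty}|\theta_c^{(m)}|\le\delta_n\Big)\to0,\qquad\mathrm P\Big(\sup_{m\le m_n}|\theta_{\sigma,c}^{(m)}|\le\delta_n\Big)\to0.$$
*Consequently, for RLS or IIS with $c\to0$ and $nc^2\to\infty$,*
$$\theta_c^{(m_n)}=\mathrm o_p(1)\quad\text{if and only if}\quad\min(m_n,c^{-2})=\mathrm o(\sqrt{nc}).$$

When $nc^5$ stays bounded, the iteration therefore moves away from a consistent start, and further steps do not bring it back.

## 4 Consequences for the gauge

The sample gauge is $\widehat\gamma_c^{(m)}=n^{-1}\sum_i(1-v_{i,c}^{(m)})$, and its nominal value is $\gamma_c=1-\psi_c$. We consider small and large cut-offs in turn.

**Theorem 4.1.** *Consider RLS or IIS under Assumption 3.1, with $nc_n^5\to\infty$. Then*
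$$\sup_m\sup_{c\ge c_n}|\widehat\gamma_c^{(m)}-\gamma_c|/\psi_c=\mathrm o_p(1).$$
*If also $c_n\to0$, then $(nc_n^3)^{1/2}(\widehat\gamma_{c_n}^{(\infty)}-\gamma_{c_n})\xrightarrow{D}\mathsf N\{0,45f(0)/(2\kappa^2)\}$.*

For large cut-offs, we combine Theorem 3.1 with the exceedance argument of Johansen and Nielsen (2016). This gives the Poisson limit of Jiao (2015, Theorems 4.2, 4.3) under our weaker conditions, for all iterations at once.

**Theorem 4.2.** *Consider RLS or IIS under Assumption 3.1 without (iii). Suppose $F<1$ everywhere, $f(c)/[c\{1-F(c)\}]=\mathrm O(1)$ as $c\to\infty$, and $n\gamma_{c_n}\to\lambda\in(0,\infty)$. With probability tending to one, $v_{i,c_n}^{(m)}=1(|u_i|\le c_n)$ for all $i$ and all $m$. On this event $n\widehat\gamma_{c_n}^{(m)}$ equals a variable that does not depend on $m$ and is asymptotically $\mathrm{Poisson}(\lambda)$.*

## 5 Weighted and marked empirical processes

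The results in §3 need a 1-step remainder that is small relative to both the contraction and the noise. This section supplies it.

Write $v_i(b,h)=1(|u_i-z_i'b|\le h)$. Let $a,p\ge0$ be integers with $a+p\le2$, and let $g_i$ be $1$, $z_i$ or $z_iz_i'$ according as $a=0,1,2$. Define
$$M_c^{a,p}(\theta)=\frac1n\sum_{i=1}^ng_i\{u_i^pv_i(b,sc)-\mathrm E_{i-1}u_i^pv_i(b,sc)\}.$$
Here $\mathrm E_{i-1}$ integrates over $u_i$ with everything else held fixed.

**Theorem 5.1.** *Suppose Assumption 3.1(i, iv) holds, $nc_n\to\infty$ and $\delta_n\to0$. Then*
$$\sup_{c\ge c_n}\sup_{|\theta|\le1/2}\frac{|M_c^{a,p}(\theta)|}{\bar c^{p+1}\nu_n(c)}=\mathrm O_p(1),\qquad\sup_{c\ge c_n}\sup_{|\theta|\le\delta_n}\frac{|M_c^{a,p}(\theta)-M_c^{a,p}(0)|}{\bar c^{p+1}\nu_n(c)}=\mathrm o_p(1).$$

Let $\theta^+$ denote the result of one step of Algorithm 2.1 from $\theta$.

**Theorem 5.2.** *Suppose Assumption 3.1 holds, $nc_n\to\infty$ and $\delta_n\to0$. Then $\sup_{c\ge c_n}|K_c|/\nu_n(c)=\mathrm O_p(1)$, and*
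$$\sup_{c\ge c_n}\sup_{|\theta|\le\delta_n}\frac{|\theta^+-\Gamma_c\theta-K_c|}{\bar c^2|\theta|+\nu_n(c)}=\mathrm o_p(1).$$

## 6 Conclusion

Under Assumption 3.1, the fixed lower bound on the cut-off can be replaced by $nc_n^5\to\infty$, and uniform consistency permits nothing weaker. Below this threshold, and for $nc^2\to\infty$, the retention band remains consistent only if the iteration is stopped after $\mathrm o(\sqrt{nc})$ steps.

Some questions remain. Theorem 3.4 shows that the terminal band is inconsistent below the threshold and that the scale is not consistent uniformly in $m$. It does not show that the terminal scale alone is inconsistent. We have not proved that the factor $\ell_n$ is needed, and we have not identified a limit law when $nc^5$ tends to a positive constant. Contaminated samples are not considered.

## A A martingale inequality

In the appendix, $C$ denotes a constant that may change between occurrences. Outer probability is used where necessary. All arguments apply equally along subsequences of $n$.

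We use the following consequence of Freedman (1975, Theorem 1.6). If a martingale $W$ has differences bounded by $B$ and predictable variation at most $V$, then
$$\mathrm P\{|W|>(2Vt)^{1/2}+2Bt\}\le2e^{-t}.\tag{A.1}$$
The next lemma uses the adaptive truncation of Ossiander (1987); see Nishiyama (2000) for general martingale versions. We prove the form that is needed.

**Lemma A.1.** *Let $\mathcal B\subset\mathbb R^k$ be a cube. For $\zeta\in\mathcal B$, let $\varphi_i(\zeta)$ be an integrable function of $u_i$ and of $\mathcal F_{i-1}$-measurable variables. Put $W(\zeta)=\sum_i\{\varphi_i(\zeta)-\mathrm E_{i-1}\varphi_i(\zeta)\}$. Let $\Delta_i(\mathcal A)$, assumed measurable, be the oscillation of $\varphi_i$ over $\mathcal A$. Suppose that, for a constant $V>0$,*
$$\sum_i\mathrm E_{i-1}\Delta_i(\mathcal A)^2\le V2^{-j}$$
*for every dyadic subcube $\mathcal A$ of every generation $j\ge0$. Then for $\mu\ge1$, with probability at least $1-3e^{-\mu}$, the oscillation of $W$ over $\mathcal B$ is at most*
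$$C_k(V\mu)^{1/2}+2\sum_i(Y_i+\mathrm E_{i-1}Y_i),\qquad Y_i=\Delta_i(\mathcal B)1\{\Delta_i(\mathcal B)>(V/\mu)^{1/2}\}.$$

**Proof.** 1. *Decompose.* Fix nested dyadic partitions of $\mathcal B$. For a point $\zeta$, let $\zeta_j$ be the centre of its cell in generation $j$, and let $\Delta_{ij}$ be the oscillation of $\varphi_i$ over that cell. Put
$$a_j=\{V2^{-j}/(\mu+j)\}^{1/2},\qquad J_i=\min\{j\ge0:\Delta_{ij}>a_j\}\le\infty.$$
Since $a_j\to0$,
$$\varphi_i(\zeta)-\varphi_i(\zeta_0)=\sum_{j\ge1}\{\varphi_i(\zeta_j)-\varphi_i(\zeta_{j-1})\}1(J_i\ge j)+\sum_{j\ge0}\{\varphi_i(\zeta)-\varphi_i(\zeta_j)\}1(J_i=j).$$
Each term with $j\ge1$ is bounded by $a_{j-1}$. These bounds are summable, so the series may be centred term by term.

2. *Reduce to finitely many martingales.* The $j$-th term of the first series depends on $\zeta$ only through its cell in generation $j$. Centring and summing over $i$ gives a martingale with predictable variation at most $V2^{1-j}$.

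The $j$-th term of the second series is dominated by $Y_{ij}=\Delta_{ij}1(J_i=j)$, which also depends only on the cell. Its centred sum is therefore bounded in absolute value by
$$\sum_i(Y_{ij}-\mathrm E_{i-1}Y_{ij})+2\sum_i\mathrm E_{i-1}Y_{ij}.$$
The first sum has predictable variation at most $V2^{-j}$. Moreover, $\sum_i\mathrm E_{i-1}Y_{ij}\le V2^{-j}/a_j=\{V2^{-j}(\mu+j)\}^{1/2}$. For $j=0$ we have $Y_{i0}=Y_i$, and this contribution is kept as it stands.

3. *Apply (A.1).* Generation $j\ge1$ has at most $2\cdot2^{kj}$ martingales, with differences bounded by $2a_{j-1}$. Take $t=(k+1)(\mu+j)$. The total exceptional probability is at most
$$\sum_{j\ge1}4\cdot2^{kj}e^{-(k+1)(\mu+j)}\le3e^{-\mu}.$$
Otherwise generation $j$ contributes at most $C_k\{V2^{-j}(\mu+j)\}^{1/2}$. Summing over $j$ bounds $\sup_\zeta|W(\zeta)-W(\zeta_0)|$, and twice that bounds the oscillation. ∎

## B Bounds for the compensators

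Define
$$A_p(t,h)=\int_{-h}^h\xi^pf(\xi+t)\,d\xi,\qquad D(t,s,c)=A_2(t,sc)-\varsigma_c^2s^2A_0(t,sc).$$

**Lemma B.1.** *Suppose Assumption 3.1(i–iii) holds.*

*(a) Uniformly in $c>0$, the quantities $\psi_c$ and $\tau_c$ are of exact orders $\bar c$ and $\bar c^3$, while $1-\rho_{\beta,c}$ and $1-\rho_{\sigma,c}$ are of exact order $\bar c^2$. As $c\to0$,*
$$1-\rho_{\beta,c}\sim\kappa c^2/3,\qquad1-\rho_{\sigma,c}\sim2\kappa c^2/15.$$

*(b) For each $\epsilon>0$ there exist $\delta\in(0,1/2]$ and $C_\epsilon$ such that, for all $c>0$, $t\in\mathbb R$ and $|s-1|\le\delta$,*
$$|A_0(t,sc)-\psi_c|\le C(|t|+\bar c|s-1|),$$
$$|A_1(t,sc)+\psi_c(1-\rho_{\beta,c})t|\le\bar c^3(\epsilon|t|+C_\epsilon t^2),$$
$$|D(t,s,c)+2\tau_c(1-\rho_{\sigma,c})(s-1)|\le\bar c^4(\epsilon\bar c|s-1|+\epsilon|t|+C_\epsilon t^2).$$

*Without condition (iii), the uniform statements hold over $c\ge c_0$ for each $c_0>0$.*

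**Proof.** Write $f_0=f(0)$ and $h=sc$.

1. *Part (a).* As $c\to0$, we have $f(c)=f_0\{1-\kappa c^2/2+\mathrm o(c^2)\}$. Integration gives
$$\psi_c=2f_0c\{1-\kappa c^2/6+\mathrm o(c^2)\},\qquad\varsigma_c^2=\tfrac13c^2\{1-2\kappa c^2/15+\mathrm o(c^2)\}.\tag{B.1}$$
Substitution yields the two equivalents. Both contraction coefficients are non-negative, continuous and less than one, and they vanish as $c\to\infty$. Part (a) follows.

2. *Derivatives.* The bound for $A_0$ holds because $f(u)$ and $uf(u)$ are bounded. Writing $A_p$ as an integral over $[t-h,t+h]$, we find
$$\partial_tA_1(t,h)=h\{f(t+h)+f(t-h)\}-A_0(t,h),$$
$$\partial_tD(t,s,c)=(h^2-\varsigma_c^2s^2)\{f(t+h)-f(t-h)\}-2A_1(t,h),$$
$$\partial_sD(0,s,c)=2s\{hf(h)(c^2-\varsigma_c^2)-\varsigma_c^2\psi_h\}.$$
At $(t,s)=(0,1)$ these equal $-\psi_c(1-\rho_{\beta,c})$, $0$ and $-2\tau_c(1-\rho_{\sigma,c})$.

3. *Uniform continuity.* Divide the three derivatives by $\bar c^3$, $\bar c^4$ and $\bar c^5$. We claim that the ratios are continuous at $(t,s)=(0,1)$ uniformly in $c$. By compactness of $[0,\infty]$, it suffices to show that each has a finite limit as $(t,s,c)\to(0,1,c_*)$, for every $c_*\in[0,\infty]$.

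For $0<c_*<\infty$ this is continuity. For $c_*=\infty$, the tail bound gives the limits $-1$, $0$ and $-2$. For $c_*=0$, use $f'(\xi+t)=f'(t)+\xi f''(0)+\mathrm o(c)$ for $|\xi|\le h$. By (B.1),
$$\int_{-h}^h(\xi^2-\varsigma_c^2s^2)\,d\xi=2hs^2(c^2/3-\varsigma_c^2)=\mathrm O(c^5).\tag{B.2}$$
Hence
$$\partial_tA_1=\int_{-h}^h\xi f'(\xi+t)\,d\xi=\tfrac23f''(0)c^3+\mathrm o(c^3),$$
$$\partial_tD=\int_{-h}^h(\xi^2-\varsigma_c^2s^2)f'(\xi+t)\,d\xi=\mathrm o(c^4).$$
Finally, (B.1) gives $\partial_sD(0,s,c)=\tfrac43f_0\kappa s^2c^5(1/5-s^2/3)+\mathrm o(c^5)$. This proves the claim.

Since $A_1(0,h)=0$ and $D(0,1,c)=0$, the mean value theorem gives the last two inequalities of (b) for $|t|\le\delta$, if $\delta$ is small enough.

4. *Large shifts.* For $|t|>\delta$ it is enough to show that
$$|A_1(t,h)|\le C\bar c^3(1+|t|),\qquad|D(t,s,c)|\le C\bar c^4(1+t^2).$$
When $c$ is bounded away from zero, these follow from $\mathrm E(u_i-t)^2=1+t^2$. For small $c$, substitute the Lipschitz estimate $f(\xi+t)=f(t)+\mathrm O(c)$ and use (B.2).

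Condition (iii) has been used only as $c\to0$. ∎

## C Proofs in §5

**Proof of Theorem 5.1.** We may assume $q=5+\alpha$ with $0<\alpha\le1$, and treat one coordinate of $g_i$ at a time. Put $Z_i=1+|z_i|$.

1. *Stop the regressors.* Multiply $g_i$ by the predictable indicator $\iota_i=1(\sum_{j\le i}Z_j^q\le An)$. For large $A$, this changes nothing outside an event of arbitrarily small probability. We now have $\sum_i\iota_iZ_i^q\le An$, and constants may depend on $A$.

2. *Form blocks of cut-offs.* Let $J\ge0$ be the least integer with $2^J\bar c_n\ge1$. For $j<J$, put $d_j=2^j\bar c_n$, and let block $j$ consist of the $c<1$ in $[d_j,2d_j)$. Block $J$ consists of $c\ge1$, with $d_J=1$. In block $j$,
$$d_j\le\bar c\le2d_j,\qquad d_j\ge2^{j-1}\bar c_n,\qquad\log(e+j)\le C\ell_n(c)^2.$$
Write $d=d_j$ and $k=\dim(x)+1$. For $\zeta=(\zeta',\zeta'')\in[0,1]^{k-1}\times[0,1]$, set
$$b=d(2\zeta'-\mathbf 1),\qquad h=\begin{cases}3d\zeta'',&j<J,\\(1-\zeta'')^{-1/\alpha}-1\in[0,\infty],&j=J.\end{cases}$$
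This covers every pair $(b,sc)$ with $c$ in the block and $|\theta|\le1/2$. For a given $c$, the points representing $\theta$ and $0$ are at distance at most $C|\theta|$.

Put $\varphi_i(\zeta)=(nd)^{-1/2}d^{-p}\iota_ig_iu_i^pv_i(b,h)$, and let $W_j$ be its centred sum. The stopped version of $M_c^{a,p}$ equals $d^{p+1}(nd)^{-1/2}W_j$. Also $W_j(0)=0$ almost surely, because $h=0$ there.

3. *Bound the oscillations.* Take a cube $\mathcal A$ of side $r$, with central value $b_0$ and with $h$ ranging over $[h_1,h_2]$. If $v_i$ is not constant on $\mathcal A$, then
$$h_1-CdZ_ir\le|u_i-z_i'b_0|\le h_2+CdZ_ir.\tag{C.1}$$
For $j<J$, this confines $u_i$ to a set of length at most $CdZ_ir$, on which $|u_i|\le CdZ_i$. Thus $\mathrm E_{i-1}\Delta_i(\mathcal A)^2\le Cn^{-1}\iota_iZ_i^{2a+2p+1}r$.

For $j=J$, put $t=z_i'b_0$ and note that
$$u^{2p}f(u)\le C(1+|u|)^{-1-\alpha}\le CZ_i^{1+\alpha}(1+|u-t|)^{-1-\alpha}.$$
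The integral of $u^{2p}f(u)$ over $h_1\le|u-t|\le h_2$ is therefore at most $CZ_i^{1+\alpha}r$. The margins in (C.1) add at most $CZ_ir$. Thus $\mathrm E_{i-1}\Delta_i(\mathcal A)^2\le Cn^{-1}\iota_iZ_i^{2a+1+\alpha}r$.

In both cases the exponent of $Z_i$ is at most $q$. Hence, for a constant $V$ free of $n$ and $j$,
$$\sum_i\mathrm E_{i-1}\Delta_i(\mathcal A)^2\le Vr.\tag{C.2}$$

4. *Bound the envelope.* Let $\bar\Delta_i$ be the oscillation over the unit cube. For $j<J$, it is at most $C(nd)^{-1/2}\iota_iZ_i^21(|u_i|\le CdZ_i)$. For $j=J$, it is at most $n^{-1/2}\iota_iZ_i^2(1+|u_i|)^2$, and $\mathrm E|u_i|^{4+\alpha/2}<\infty$. In either case,
$$\mathrm E\sum_i\bar\Delta_i^{2+\alpha/4}\le C(nd_j)^{-\alpha/8}.\tag{C.3}$$

5. *Apply chaining.* Fix $\mu_*\ge1$ and a dyadic number $r\le1/2$. Consider the subcubes of $[0,1]^k$ of side $2r$ with corners in $r\mathbb Z^k$. There are at most $r^{-k}$ of them, and any two points within distance $r$ lie in a common one.

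Using (C.2), apply Lemma A.1 to each of these cubes in block $j$, with
$$\mu=\mu_j=\mu_*+k\log(1/r)+2\log(e+j).$$
The exceptional probabilities sum, over all cubes and blocks, to at most $3e^{-\mu_*}$.

Each truncated term satisfies $Y_i\le\bar\Delta_i^{2+\alpha/4}\{\mu_j/(2Vr)\}^{(1+\alpha/4)/2}$. By (C.3), the expected total of the terms $\sum_i(Y_i+\mathrm E_{i-1}Y_i)$ over all cubes and blocks is at most
$$C(r,\mu_*)\sum_j\log(e+j)\,(2^{j-1}n\bar c_n)^{-\alpha/8}\to0.$$
So, with probability at least $1-3e^{-\mu_*}-\mathrm o(1)$, the oscillation of every $W_j$ over every such cube is at most
$$C[r\{\mu_*+\log(1/r)\}\log(e+j)]^{1/2}+r.$$
Here $C$ does not depend on $r$ or $\mu_*$.

Taking $r=1/2$ proves the first assertion. For the second, note that $C\delta_n\le r$ for large $n$. Let $n\to\infty$, then $r\to0$, and finally $\mu_*\to\infty$. ∎

**Proof of Theorem 5.2.** All orders in this proof are uniform in $c\ge c_n$ and $|\theta|\le\delta_n$. Write $\nu=\nu_n(c)$ and $\varrho=\bar c^2|\theta|+\nu$. Since $\nu\le C(n\bar c_n)^{-1/2}$, we have $\varrho\to0$.

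1. *Express the update.* With $v_i=v_i(b,sc)$ and $t_i=z_i'b$, let
$$G=\frac1n\sum_iz_iz_i'v_i,\qquad T=\frac1n\sum_iv_i,$$
$$S=\frac1n\sum_iz_i(u_i-t_i)v_i,\qquad U=\frac1n\sum_i\{(u_i-t_i)^2-\varsigma_c^2s^2\}v_i.$$
For a non-degenerate step, least squares algebra gives
$$b^+-b=G^{-1}S,\qquad(s^+)^2-s^2=\frac{U-S'G^{-1}S}{\varsigma_c^2T}.\tag{C.4}$$

2. *The martingale parts.* For $G$ and $T$ these are $M_c^{2,0}$ and $M_c^{0,0}$, which are $\mathrm O_p(\bar c\nu)$ by Theorem 5.1. For $S$ and $U$ they are
$$M_c^{1,1}-M_c^{2,0}b,\qquad M_c^{0,2}-2b'M_c^{1,1}+b'M_c^{2,0}b-\varsigma_c^2s^2M_c^{0,0}.$$
At $\theta=0$ the compensators of $S$ and $U$ vanish, so these expressions equal $\bar c\psi_c\Sigma_nK_{\beta,c}$ and $2\tau_cK_{\sigma,c}$. Theorem 5.1 then gives $K_c=\mathrm O_p(\nu)$. Since $|b|\le\bar c\delta_n$, it also shows that the two expressions differ from their values at $\theta=0$ by $\mathrm o_p(\bar c^2\nu)$ and $\mathrm o_p(\bar c^3\nu)$.

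3. *The compensators.* Those of $G$, $T$, $S$ and $U$ are the averages of $z_iz_i'A_0(t_i,sc)$, $A_0(t_i,sc)$, $z_iA_1(t_i,sc)$ and $D(t_i,s,c)$. Apply Lemma B.1 with $|t_i|\le\bar c|z_i||\theta|$ and $n^{-1}\sum_iZ_i^3=\mathrm O_p(1)$.

The remainders for $G$ and $T$ are $\mathrm O_p(\bar c|\theta|)$. Those for $S$ and $U$ are $\bar c^4|\theta|$ and $\bar c^5|\theta|$, respectively, times $(\epsilon+C_\epsilon\delta_n)\mathrm O_p(1)$. The last factor does not depend on $\epsilon$, and $\epsilon$ is arbitrary. Together with step 2, this gives
$$G=\psi_c\{\Sigma_n+\mathrm o_p(1)\},\qquad T=\psi_c\{1+\mathrm o_p(1)\},\tag{C.5}$$
$$\begin{aligned}S&=\bar c\psi_c\Sigma_n\{K_{\beta,c}-(1-\rho_{\beta,c})\theta_\beta+\mathrm o_p(\varrho)\},\\U&=2\tau_c\{K_{\sigma,c}-(1-\rho_{\sigma,c})\theta_\sigma+\mathrm o_p(\varrho)\}.\end{aligned}\tag{C.6}$$

4. *Substitute.* Both braces in (C.6) are $\mathrm O_p(\varrho)$, so $S'G^{-1}S=\mathrm O_p(\tau_c\varrho^2)$. By (C.4) and (C.5), the step is non-degenerate throughout, with probability tending to one. Inserting (C.5) and (C.6) in (C.4), and using $s^++s=2+\mathrm o_p(1)$, we obtain
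$$\theta^+-\theta=K_c-(I-\Gamma_c)\theta+\mathrm o_p(\varrho).\qquad∎$$

## D Proofs in §2, §3 and §4

We begin with the ascent property and the initial estimators. Theorems 3.2–3.4 are then proved, and Theorem 3.1 is deduced from them.

**Proof of Lemma 2.1.** For a selection $v\in\{0,1\}^n$, put
$$L(v,b,s)=s^{-\chi_c}\sum_iv_i\{c^2-(u_i-z_i'b)^2/s^2\}.$$
Then $nc^3Q_c=\max_vL$, and step 1 of the algorithm chooses a maximising $v$.

In a non-degenerate step, the least squares estimator is the unique maximiser in $b$, for every $s$. Let $\mathrm{RSS}>0$ be its residual sum of squares in the scaled errors. The derivative of $L$ in $s$ then has the sign of $(\chi_c+2)\mathrm{RSS}-\chi_cc^2s^2\sum_iv_i$. Since $\chi_cc^2=(\chi_c+2)\varsigma_c^2$, the unique maximiser in $s$ is the scale from step 3.

Hence $Q_c$ increases strictly whenever the estimates change. New estimates are determined by $v$, which has finitely many values, so they can change only finitely often. ∎

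**Lemma D.1.** *Suppose Assumption 3.1 holds and $nc_n^2\to\infty$. For RLS and IIS,*
$$\sup_{c\ge c_n}\bar cn^{1/2}|\theta_c^{(0)}|/\ell_n(c)=\mathrm O_p(1).$$
*In particular, $\sup_{c\ge c_n}|\theta_c^{(0)}|=\mathrm o_p(1)$.*

**Proof.** Stopping as in §C and using Chebyshev's inequality gives $\sum_iz_iu_i=\mathrm O_p(n^{1/2})$. Since $\mathrm Eu_i^4<\infty$, least squares has $|b|+|s-1|=\mathrm O_p(n^{-1/2})$. This proves the bound for RLS, and the same rate holds on each $\mathcal I_j$.

For IIS, let $(b_j,s_j)$ be the 1-step update within $\mathcal I_j$ from the estimators of the other set. Theorem 5.2 is uniform in the starting point, so it applies on $\mathcal I_j$. It gives
$$|b_j|/\bar c+|s_j-1|=\mathrm O_p\{\ell_n(c)/(\bar cn^{1/2})\}$$
uniformly in $c$. Let $G_j,T_j$ be the sums defining $G,T$, restricted to $\mathcal I_j$. The pooled estimates satisfy
$$b=(G_1+G_2)^{-1}(G_1b_1+G_2b_2),\qquad s^2=\frac{\sum_j\{T_js_j^2+\varsigma_c^{-2}(b-b_j)'G_j(b-b_j)\}}{T_1+T_2}.$$
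By (C.5), $G_j/\bar c$, $T_j/\bar c$ and their inverses are uniformly $\mathrm O_p(1)$. Also $\varsigma_c^2$ is of exact order $\bar c^2$. The pooled estimates therefore obey the same bound.

The last claim follows from $\ell_n(c)/\bar c\le C/\bar c_n$. ∎

**Proof of Theorem 3.2.** 1. *Choose a neighbourhood.* The condition on $w_n$ implies $nc_n\to\infty$. For $m\le m_n$ and $c\ge c_n$, we have $\ell_n(c)w_n(m,c)\le Cw_n(m_n,c_n)$. Choose $\delta_n\to0$ so slowly that
$$\sup_{c\ge c_n}|\theta_c^{(0)}|+w_n(m_n,c_n)=\mathrm o_p(\delta_n).$$
By Theorem 5.2, there are $B_n'=\mathrm O_p(1)$ and $\omega_n'=\mathrm o_p(1)$ such that, for $c\ge c_n$ and $|\theta|\le\delta_n$,
$$|K_c|\le B_n'\nu_n(c),\qquad|\theta^+-\Gamma_c\theta-K_c|\le\omega_n'\{\bar c^2|\theta|+\nu_n(c)\}.$$
On the event $\omega_n'\le\lambda_0$, it follows that $|\theta^+|\le\pi_c|\theta|+(B_n'+1)\nu_n(c)$.

2. *Induction.* Note that
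$$\sum_{j<m}\pi_c^j\le\lambda_0^{-1}\min(m,\bar c^{-2}).\tag{D.1}$$
As long as the preceding iterates have norm at most $\delta_n$, step 1 gives (3.1) with $B_n=(B_n'+1)/\lambda_0$. With probability tending to one, the right side of (3.1) is itself at most $\delta_n$ for all $c\ge c_n$ and $m\le m_n$. On that event the induction continues through every finite $m\le m_n$.

3. *Sum the remainders.* By (3.1) and $\bar c^2\ell_n(c)w_n(j,c)\le\nu_n(c)$, the remainder at step $j$ is at most
$$\omega_n'\{\bar c^2\pi_c^j|\theta_c^{(0)}|+(B_n+1)\nu_n(c)\}.$$
It enters the $m$-th iterate multiplied by $\Gamma_c^{m-1-j}$, whose norm is at most $\pi_c^{m-1-j}$. Summing and using (D.1) gives (3.2).

If $m_n=\infty$, let $m\to\infty$ and use Lemma 2.1. The statement about RLS and IIS is Lemma D.1. ∎

**Proof of Theorem 3.3.** 1. *Limits of the kernels.* This step uses only $c\to0$ and $nc\to\infty$. The summands of $(nc)^{1/2}K_{\sigma,c}$ are independent and centred, and their variances add to
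$$\frac c{4\tau_c^2}\int_{-c}^c(u^2-\varsigma_c^2)^2f(u)\,du\to\frac{(8/45)f(0)}{(16/9)f(0)^2}=\frac1{10f(0)}.$$
Their fourth moments add to $\mathrm O\{(nc)^{-1}\}$. Lyapunov's theorem gives
$$(nc)^{1/2}K_{\sigma,c}\xrightarrow{D}\mathsf N\{0,1/(10f(0))\}.\tag{D.2}$$
The martingale $(nc)^{1/2}\Sigma_nK_{\beta,c}$ has predictable variation $\tau_c(c\psi_c^2)^{-1}\Sigma_n$. If $\Sigma_n\to\Sigma$ in probability, this tends to $\Sigma/\{6f(0)\}$. Its conditional fourth moments add to $\mathrm O_p\{(nc)^{-1}\}$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) then gives
$$(nc)^{1/2}K_{\beta,c}\xrightarrow{D}\mathsf N\{0,\Sigma^{-1}/(6f(0))\}.$$

2. *Insert the expansion.* The orders of $R_\beta$ and $R_\sigma$ follow from Lemma B.1(a). Write $w=w_n(m,c)$. By Lemma D.1, (D.1) and $m\pi_c^{m-1}\le\sum_{j<m}\pi_c^j$, the first term in the braces in (3.2) is $\mathrm O_p(c^{3/2}w)$. Hence
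$$\theta_c^{(m)}=\Gamma_c^m\theta_c^{(0)}+\mathrm{diag}(R_\beta I,R_\sigma)K_c+\mathrm o_p(w).$$
For RLS, $\theta_{\sigma,c}^{(0)}=\mathrm O_p(n^{-1/2})=\mathrm o_p(w)$, and the first two limits follow from step 1.

For $m=\infty$, the initial term is absent for either algorithm. Lemma B.1(a) gives $R_\beta\sim3/(\kappa c^2)$ and $R_\sigma\sim15/(2\kappa c^2)$, which yield the last two limits. ∎

**Proof of Theorem 3.4.** Put $\nu=(nc)^{-1/2}$ and $\widetilde K=K_c/\nu=\mathrm O_p(1)$. The hypothesis says that $c^2=\mathrm O(\nu)$ and $m_n\ge w_0/\nu$ for some $w_0>0$ and all large $n$.

1. *The first steps move in a straight line.* Choose $\eta_n\to0$ so slowly that $\delta_n+\nu+|\theta_c^{(0)}|=\mathrm o_p(\eta_n)$, and put $j_n=\lfloor\eta_n/\nu\rfloor$. For large $n$ we have $1\le j_n\le m_n$. Also $j_nc^2\to0$ and $w_n(j_n,c)\sim\eta_n$.

Apply Theorem 3.2 with horizon $j_n$. Iterations for different cut-offs do not interact, so those with larger cut-offs may be started at the true value. Since $\sum_{j<j_n}\Gamma_c^j=j_n\{I+\mathrm o(1)\}$, we obtain
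$$\theta_c^{(j_n)}=\eta_n\{\widetilde K+\mathrm o_p(1)\}.\tag{D.3}$$
By (D.2), $\widetilde K_\sigma$ has a non-degenerate normal limit. As $\delta_n=\mathrm o(\eta_n)$, the second probability in the theorem tends to zero.

2. *The criterion is locally linear.* Each summand of $Q_c$ is the positive part of a smooth function. Thus $Q_c$ is absolutely continuous along line segments, and its derivative along a segment is given almost everywhere by the vector with components
$$2c^{-2}s^{-\chi_c-2}S,\qquad(\chi_c+2)c^{-3}s^{-\chi_c-3}U.$$
Now $\chi_c\to1$, $\psi_c\sim2f(0)c$ and $\tau_c\sim2f(0)c^3/3$. Use (C.6) on the ball $|\theta|\le\eta_n^{1/2}$, where $c^2|\theta|=\mathrm o(\nu)$. Integrating along the segment from $0$ to $\theta$ gives, uniformly on this ball,
$$Q_c(\theta)-Q_c(0)=4f(0)\nu\{\theta_\beta'\Sigma_n\widetilde K_\beta+\theta_\sigma\widetilde K_\sigma+\mathrm o_p(|\theta|)\}.\tag{D.4}$$

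3. *The iteration cannot return.* By (D.3) and (D.4),
$$Q_c(\theta_c^{(j_n)})-Q_c(0)\ge4f(0)\nu\eta_n\{\widetilde K_\sigma^2+\mathrm o_p(1)\}.$$
On the other hand,
$$\sup_{|\theta|\le\delta_n}|Q_c(\theta)-Q_c(0)|=\mathrm O_p(\nu\delta_n)=\mathrm o_p(\nu\eta_n).$$
By (D.2), with probability tending to one, $Q_c(\theta_c^{(j_n)})$ exceeds every value of $Q_c$ on $|\theta|\le\delta_n$. By Lemma 2.1, no later iterate can then lie in that ball. This proves the first assertion.

4. *The equivalence.* Sufficiency follows from (3.1) and Lemma D.1. If $w_n(m_n,c)$ does not tend to zero, pass to a subsequence on which it is bounded below. Convergence of $\theta_c^{(m_n)}$ to zero in probability would give a sequence $\delta_n\to0$ with $\mathrm P(|\theta_c^{(m_n)}|\le\delta_n)\to1$. This contradicts the first assertion. ∎

**Proof of Theorem 3.1.** 1. *Part (a).* Apply Theorem 3.2 with $m_n=\infty$. Together with Lemma D.1, it gives
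$$\sup_m\sup_{c\ge c_n}(n\bar c^5)^{1/2}|\theta_c^{(m)}|/\ell_n(c)=\mathrm O_p(1).\tag{D.5}$$
Part (a) follows because $N^{-1}(\widehat\beta-\beta)=\sigma n^{1/2}\bar c\,\theta_\beta$ and $\widehat\sigma-\sigma=\sigma\theta_\sigma$.

2. *Part (b).* Sufficiency follows from (D.5) and $\ell_n(c)\bar c^{-5/2}\le C\bar c_n^{-5/2}$. Conversely, suppose $nc_n^5\le A$ along a subsequence. There, $c_n^*=(A/n)^{1/5}\ge c_n$ and $w_n(\infty,c_n^*)=A^{-1/2}$ for large $n$. The second assertion of Theorem 3.4, at $c_n^*$ with $m_n=\infty$, excludes uniform consistency.

3. *Part (c).* If $\liminf c_n>0$, the weights in (a) are bounded away from zero, and (1.1) follows. Otherwise, take a subsequence on which $c_n\to0$, and put $c_n^*=\max(c_n,n^{-1/10})$. By Theorem 3.3, $n^{1/2}|\widehat\sigma_{c_n^*}^{(\infty)}-\sigma|\to\infty$ in probability along it. ∎

**Proof of Theorem 4.1.** The quantity $1-\widehat\gamma_c^{(m)}$ is $T$ evaluated at $\theta_c^{(m)}$. The first claim therefore follows from (C.5) and (D.5).

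For the second, put $c=c_n$ and $\theta=\theta_c^{(\infty)}$, and write
$$T-\psi_c=M_c^{0,0}(\theta)+n^{-1}\sum_i\{A_0(t_i,sc)-A_0(0,sc)\}+(\psi_{sc}-\psi_c).$$
The first term is $\mathrm O_p\{(c/n)^{1/2}\}$ by Theorem 5.1. The second is $\mathrm O_p(c^2|\theta|)$ because $f$ is Lipschitz. Both are $\mathrm o_p\{(nc^3)^{-1/2}\}$. The third equals $2f(0)c\theta_\sigma\{1+\mathrm o_p(1)\}$, and Theorem 3.3 gives the limit. ∎

**Proof of Theorem 4.2.** We have $c_n\to\infty$. The tail bound gives $c_n=\mathrm O(n^{1/(q-1)})=\mathrm o(n^{1/4})$, and Assumption 3.1(iv) gives $\max_i|z_i|=\mathrm o_p(n^{1/4})$. By Theorem 3.1(a), which here does not use condition (iii), the iterates satisfy
$$\sup_m\Big(\max_i|z_i'b|+c_n|s-1|\Big)=\mathrm o_p(n^{-1/4}).$$
Put $d=n^{-1/4}$. With probability tending to one, a disagreement between $v_{i,c_n}^{(m)}$ and $1(|u_i|\le c_n)$, at any step, requires $\big||u_i|-c_n\big|\le d$. Integrating the hazard bound gives
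$$\log\frac{1-F(c_n-d)}{1-F(c_n+d)}\le Cc_nd\to0.$$
Hence the expected number of such $i$ is $\mathrm o(n\gamma_{c_n})=\mathrm o(1)$. Finally, $\sum_i1(|u_i|>c_n)$ is binomial with $n$ trials and mean tending to $\lambda$, so it has the stated Poisson limit. ∎
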